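# The Hardness Threshold for General Two-Layer Neural Networks on Inputs of Bounded Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the consistency problem for networks with $n$ inputs, $k$ hidden linear threshold units and a Boolean output unit. Kuhlmann proved it NP-hard for $2\le k\le (n-3)/2$ whenever some admissible output unit depends on all its arguments. His examples have coordinates of polynomial length. We ask how much of this survives on the grid $\{0,\dots,q\}^n$, for efficiently computable and polynomially bounded $k\ge 2$ and $q\ge 1$.

If all output units are admissible, we find the exact order of the threshold. The problem is NP-complete under randomized reductions for $k=O(q\sqrt n\log n)$, and it is solvable in subexponential time for $k=\omega(q\sqrt n\log n)$. So Kuhlmann's theorem fails on Boolean inputs over most of its range, unless NP has randomized subexponential algorithms.

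For every set of output units covered by his theorem, we prove NP-hardness under randomized reductions for $k\le\min(n/2,\,cq\sqrt n)$, where $c>0$ is an absolute constant. Under such reductions and the same assumption, $(\frac12+o(1))\log_2 n$ bits per coordinate are therefore necessary and sufficient for his theorem to hold in its whole range.

## 1 Introduction

The consistency problem for a class of neural networks asks whether some network of the class classifies a given sample correctly. It is NP-hard already for very small networks. For wide networks the answer may depend on the precision of the data, since examples on a coarse grid cannot be placed very close to each other.

Megiddo [11] proves that separating two point sets by two hyperplanes is NP-complete. Blum and Rivest [1] obtain NP-completeness on Boolean inputs for two hidden units, and for conjunctions of $k$ units. Hammer [6] treats multilayer threshold networks. Kuhlmann [10, Theorem 3.2] gives a general result: for $2\le k\le(n-3)/2$, the problem is NP-hard for every set of output units that contains a function depending on all $k$ arguments. His reduction keeps $k-2$ hidden units occupied with pairs of oppositely labeled points at distance less than $2^{-n^4}$.

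Later results go in other directions. Khot and Saket [9] show that, unless NP = RP, an intersection of two halfspaces in $\mathbb R^n$ cannot be weakly learned by any function of a constant number of halfspaces. Froese and Hertrich [4] prove hardness in fixed dimension for networks with a linear output. Neither work determines the range of $k$ in which hardness holds at a given precision.

A second line of work asks how many units are needed to separate data. Melkman, Guo, Ching, Liu and Akutsu [12] show that $O(\sqrt n\log m)$ threshold units distinguish any $m$ Boolean vectors. Rajput, Sreenivasan, Papailiopoulos and Karbasi [14] consider $m$ points at mutual distance at least $\delta$ on a sphere. They obtain the upper bound $O(\delta^{-1}\log m)$ and a lower bound of order $\delta^{-1/2}$, up to logarithms. O'Neil [13] shows that a hyperplane cuts an $O(1/\sqrt n)$ fraction of the edges of the cube. Cutting all edges takes $n^{1-o(1)}$ hyperplanes [15], but the whole cube is too large to be used in a reduction.

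We show that on $\{0,\dots,q\}^n$, with an unrestricted output unit, NP-hardness ends at the order $q\sqrt n\log n$. Here hardness is under randomized reductions, and we assume that NP has no randomized subexponential algorithms. The algorithm above the threshold is an easy consequence of separation by random hyperplanes, as in [12, 14]. The main work is to prove hardness up to every constant multiple of the threshold. We also prove Kuhlmann's theorem on the grid, under randomized reductions, for $k\le\min(n/2,cq\sqrt n)$. This lowers the precision that it needs from more than $n^4$ bits per coordinate to $\frac12\log n+O(1)$ bits.

Section 2 contains definitions and Section 3 the results. Section 4 collects the tools for the reductions. Section 5 treats arbitrary sets of output units, and Section 6 the unrestricted output unit. Two estimates are proved in the appendix.

## 2 Definitions and preliminary results

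Logarithms are to base 2. Let $[d]=\{1,\dots,d\}$ and $Q_q^n=\{0,\dots,q\}^n$. We write $e^a$ for a unit vector and $\bar 1$ for the all-ones vector. A *threshold function* has the form $f(x)=\mathrm{sgn}(v\cdot x+\theta)$, with real weights and $\mathrm{sgn}(0)=1$. It *separates* $x$ and $x'$ if $f(x)\ne f(x')$.

As in [10], $\mathcal B_k$ is the set of all functions $\{-1,1\}^k\to\{-1,1\}$. For $\Phi_k\subseteq\mathcal B_k$, the class $\mathcal F^{k,\Phi_k}$ consists of the networks $\phi(f_1,\dots,f_k)$ with $\phi\in\Phi_k$ and threshold functions $f_j$. Throughout, $k=k(n)$ and $q=q(n)$ are positive integers that are bounded by a polynomial in $n$ and computable in time polynomial in $n$.

A *sample* is a finite sequence of points with labels $\pm1$. The problem $\mathrm{CONS}_q(\mathcal F^{k,\Phi_k})$ asks whether a given sample in $Q^n_{q(n)}$ is classified correctly by a network in $\mathcal F^{k(n),\Phi_{k(n)}}$. We write $L$ for the length of an instance.

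The *separation number* $\kappa(S)$ is the least number of threshold functions such that any two oppositely labeled points of $S$ are separated by one of them. It is infinite if $S$ is *contradictory*, that is, if some point has both labels. A sample is consistent with $\mathcal F^{k,\mathcal B_k}$ exactly if $\kappa(S)\le k$. This class also consists of all layered threshold networks with $k$ units in the first hidden layer and no restriction on the later layers.

**Lemma 2.1** *Every threshold function on $Q_q^n$ has a representation by integers of absolute value at most $(n+1)!\,q^{n+1}$ in which $v\cdot x+\theta\neq0$ on the whole grid.*

**Proof** After shifting $\theta$ slightly and scaling, we have $f(x)(v\cdot x+\theta)\ge1$ for all $x\in Q_q^n$. Take a basic solution of this linear system in $(v,\theta)$ and clear the denominator given by Cramer's rule. •

In particular, threshold functions on the grid are closed under negation, and $\mathrm{CONS}_q(\mathcal F^{k,\mathcal B_k})$ is in NP. We fix an integer
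$$\Lambda=O(kn^2\log(2nq))$$
such that there are at most $2^\Lambda$ tuples of $k$ such representations.

A vector $b\in\{-1,1\}^k$ is *critical for $i$* with respect to $\phi$ if negating $b_i$ changes $\phi(b)$. The function $\phi$ *depends on all dimensions* if every $i$ has a critical vector. The next fact is also used in [10].

**Lemma 2.2** *If $k\ge2$ and $\phi\in\mathcal B_k$ depends on all dimensions, then some vector is critical for two coordinates.*

**Proof** Suppose not, and let $b$ be critical for 1. Then neither $b$ nor its neighbor in direction 1 is critical for any $j\ne1$. So the neighbor of $b$ in direction $j$ is again critical for 1. It follows that every vector is critical for 1, and hence none is critical for 2. •

A *randomized reduction* runs in polynomial time. It maps positive instances to positive instances with probability at least $2/5$, and negative instances to positive instances with probability at most $1/5$. We call time $2^{L^{o(1)}}$ *subexponential*. To exclude NP-hardness we use the following consequence of the randomized exponential time hypothesis.

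**(H)** 3-SAT has no subexponential randomized algorithm with bounded error.

Our reductions start from two known theorems. The first is due to Lovász (see [5, Problem SP4]).

**Theorem 2.3** *It is NP-complete to decide whether a hypergraph with edges of size 2 or 3 has a 2-coloring without a monochromatic edge.*

The second is the gap established by Feige and Kilian [3] and derandomized by Zuckerman [16]. Here $\chi$ is the chromatic number and $\alpha$ the independence number.

**Theorem 2.4** *For every $\varepsilon>0$ it is NP-hard to distinguish graphs $\Gamma$ on $N$ vertices with $\chi(\Gamma)\le N^\varepsilon$ from those with $\alpha(\Gamma)\le N^\varepsilon$.*

## 3 Main results

The first theorem locates the threshold for the unrestricted output unit.

**Theorem 3.1**

*(a) If $k\ge 2$ and $k=O(q\sqrt n\log n)$, then $\mathrm{CONS}_q(\mathcal F^{k,\mathcal B_k})$ is NP-complete under randomized reductions.*

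*(b) If $k=\omega(q\sqrt n\log n)$, then the problem has a deterministic subexponential algorithm. Under (H) it is therefore not NP-hard, even under randomized reductions. If $k\ge qn^{1/2+\delta}$ for a constant $\delta>0$, the running time is $2^{(\log L)^{O(1)}}$.*

The second theorem covers all sets of output units in [10, Theorem 3.2].

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. Suppose that for all large $n$,*
$$2\le k\le\min(n/2,\;cq\sqrt n),$$
*and that $\Phi_k$ contains a function depending on all dimensions. Then $\mathrm{CONS}_q(\mathcal F^{k,\Phi_k})$ is NP-hard under a randomized reduction that does not depend on $\Phi_k$.*

Together they give the precision that Kuhlmann's theorem requires.

**Corollary 3.3** *Consider the statement that $\mathrm{CONS}_q(\mathcal F^{k,\Phi_k})$ is NP-hard under randomized reductions whenever, for large $n$, $2\le k\le(n-3)/2$ and $\Phi_k$ contains a function depending on all dimensions. This statement is true if $q\ge\sqrt n/(2c)$. Under (H) it is false if $q=o(\sqrt n/\log n)$.*

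For the second assertion, take $k=\lfloor (n-3)/2\rfloor$ and $\Phi_k=\mathcal B_k$. Thus $\frac12\log n+O(1)$ bits per coordinate suffice, and under (H), $\frac12\log n-\log\log n-\omega(1)$ bits do not.

For general $\Phi_k$, we leave a factor $\log n$ between Theorem 3.2 and the limit set by Theorem 3.1(b). Also, the algorithm uses the freedom of the output unit. It gives no limit for a single fixed output unit, or for output units with descriptions of polynomial length.

## 4 General technique

On the grid we cannot force a hyperplane into position by very close pairs. Instead we place small configurations at random locations, and show that a given hyperplane rarely passes near them. The weights may have very different magnitudes, so we count them at a scale $t>0$ by
$$D(v,t)=\sum_l\min(v_l^2/t^2,\,1).$$

**Lemma 4.1** *There is an absolute constant $K\ge1$ such that, for $x$ uniform in $Q_q^d$, $v\ne0$, $t>0$ and $\theta\in\mathbb R$,*
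$$\Pr[\,|v\cdot x+\theta|\le t\,]\le\frac{K}{q\sqrt{D(v,t)}}.$$

This is an inequality of Kolmogorov–Rogozin type [2, 8]. Appendix A gives a proof. The next lemma turns distributions into samples of polynomial size.

**Lemma 4.2** *Consider at most $2^\Lambda$ events, each of probability at least $\delta$. With probability at least $1-2^{-n}$, each of them occurs at least once in $M\ge(\Lambda+n)/\delta$ independent trials.*

**Proof** The probability of failure is at most $2^\Lambda e^{-\delta M}$. •

We also need a Boolean sample that is hard for two hidden units under every output unit. We modify the construction of Blum and Rivest [1] by taking five coordinates for each vertex. Let $G$ be a hypergraph on $[N]$ with edges of size 2 or 3. The sample $H_G$ lies in $\{0,1\}^{[N]\times[5]}$ and consists of the following examples.

- The origin is positive.
- For each vertex $a$, every sum of one or of three distinct vectors among $e^{a,1},\dots,e^{a,5}$ is negative.
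- For each edge $I$ and all choices $j_a\in[5]$, the point $\sum_{a\in I}e^{a,j_a}$ is positive.

Every point of $H_G$ has at most three nonzero coordinates.

**Lemma 4.3** *If $G$ is 2-colorable, there are affine functions $g_1,g_2$ that are both positive on the positive examples and have strictly opposite signs on the negative examples. If $G$ is not 2-colorable, then $\kappa(H_G)>2$.*

**Proof** Given a 2-coloring, let $g_j$ have constant term 1, weight $-2$ on the coordinates of vertices of color $j$, and weight 4 elsewhere. These functions have the stated signs.

Conversely, suppose that $f_1,f_2$ separate all oppositely labeled points. After negations we may assume $f_1(0)=f_2(0)=1$, so the constant terms $\theta_1,\theta_2$ are nonnegative. This gives:

$(*)$ If $f_j=-1$ at each of several unit vectors, then $f_j=-1$ at their sum.

Call $(f_1(p),f_2(p))$ the *pattern* of $p$. Points with the same pattern have the same label.

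*Case 1: no positive example has pattern $(-1,-1)$.* Represent vertex $a$ by $e^{a,1}$, and give it a color $j$ with $f_j(e^{a,1})=-1$. Suppose that an edge is monochromatic of color $j$, and let $p$ be the sum of its representatives. By $(*)$, $f_j(p)=-1$. Since $p$ is positive, $f_{3-j}(p)=1$. By $(*)$ again, $f_{3-j}=1$ at some representative. That representative is negative and has the pattern of $p$, a contradiction.

*Case 2: some positive example has pattern $(-1,-1)$.* Then every negative example has pattern $(-1,1)$ or $(1,-1)$. For each vertex, three of its five unit vectors share a pattern. Give the vertex the color $j$ for which $f_j=-1$ on these three. Their sum is negative and has $f_j=-1$, so it has $f_{3-j}=1$. Hence one of the three coordinates has weight at least $-\theta_{3-j}/3$ in $f_{3-j}$. Take its unit vector as the representative.

If an edge were monochromatic of color $j$, the sum of its at most three representatives would have $f_j=-1$ and $f_{3-j}=1$. This is the pattern of the representatives, again a contradiction. •

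## 5 Arbitrary sets of output units

We follow Kuhlmann's plan of occupying $k-2$ hidden units, so that only two remain for $H_G$. On the grid, the occupied units are not determined accurately. We will show that they nevertheless all miss one of many copies of $H_G$.

**Proof of Theorem 3.2** Let $G$ have $N$ vertices, and take any sufficiently large $n\ge(30N)^2$ polynomial in $N$. We may replace $q$ by $\min(q,n)$, since this preserves the bound on $k$ for large $n$. Put $d=32\lfloor n/128\rfloor$, so that $n/5\le d\le n/4$, and put $M=2(\Lambda+n)$.

Points are written as
$$(z,y,u)\in Q_q^{k-2}\times Q_q^d\times Q_q^d,$$
with the remaining coordinates equal to zero. The coordinates of $z$ are numbered $3,\dots,k$.

*The blocks.* Choose $w^3,\dots,w^k\in\{-1,1\}^d$ independently and uniformly. By Hoeffding's inequality, with probability $1-o(1)$,
$$|w^i\cdot w^j|\le d/2\qquad(i\ne j).\tag{1}$$

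For each $i$, consider the following experiment.

1. Choose a uniform perfect matching $\pi$ of $[d]$.
2. Choose $y\in Q_q^d$ uniformly subject to $w^i_b(y_b-q/2)=-w^i_{b'}(y_{b'}-q/2)$ for all $\{b,b'\}\in\pi$.
3. Choose $u\in Q_q^d$ and $a\in[d]$ independently and uniformly, and put $y'=y-w^i_ae^a$.

The outcome is the pair $(e^i,y,u),(e^i,y',u)$. The point $y'$ lies in the grid with probability $q/(q+1)\ge1/2$. Let $\mu_i$ be the distribution of the pair conditioned on this event.

*Block $i$* consists of $M$ independent pairs from $\mu_i$. The first point of each pair is labeled $1$ and the second $-1$. The function $\ell_i(y)=w^i\cdot(y-\frac q2\bar1)$ satisfies $\ell_i(y)=0$ and $\ell_i(y')=-1$ on these pairs.

*The copies of $H_G$.* Among the coordinates of $u$, fix $\lfloor\sqrt n\rfloor+1$ disjoint groups of size $5N$. They fit because $5N(\sqrt n+1)\le n/5$. Let $\iota_r(p)$ be the vector with $p$ in group $r$ and zeros elsewhere.

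Choose independent uniform locations $y^1,\dots,y^M\in Q_q^d$ and a uniform sign $\beta$. For every location $y^j$, every group $r$ and every example $(p,l)$ of $H_G$, include the point $(0,y^j,\iota_r(p))$ with label $\beta l$. Together with the blocks, this is the sample $S$.

*Completeness.* Suppose that $G$ is 2-colorable, and let $\phi\in\Phi_k$ depend on all dimensions. By Lemma 2.2 we can number its arguments so that some vector $b$ is critical for 1 and 2. For $i\ge3$, choose $b^i$ critical for $i$ with $\phi(b^i)=1$. With probability $1/2$ we have $\beta=\phi(b)$. Assume this.

Call units 1 and 2 *active* at $z=0$, and unit $i\ge 3$ active at $z=e^i$. Let $\hat u$ be the sum of the restrictions of $u$ to the groups. We start with the affine forms
$$b_j\,g_j(\hat u)\quad(j=1,2),\qquad b^i_i\,(\ell_i(y)+\tfrac12)\quad(i\ge3),$$
where $g_1,g_2$ come from Lemma 4.3.

The points $0,e^3,\dots,e^k$ are affinely independent. So we can add to each form an affine function of $z$ with prescribed values at these points. We prescribe zero where the unit is active. Elsewhere we prescribe a value of large modulus, so that unit $j$ outputs $b_j$ at $z=0$ and $b^i_j$ at $z=e^i$.

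On block $i$, the hidden layer now outputs $b^i$ on positive examples, and $b^i$ with coordinate $i$ negated on negative examples. On a copy of $H_G$ it outputs $b$ if $l=1$. If $l=-1$, it outputs $b$ with exactly one of the first two coordinates negated. Hence $\phi$ gives the correct label everywhere.

*Soundness.* We show that with probability $1-o(1)$, $\kappa(S)\le k$ implies that $G$ is 2-colorable. Write a threshold function as
$$f=\mathrm{sgn}(v''\cdot z+v\cdot y+v'\cdot u+\theta).$$
Call it *aligned with $i$* if
$$\Big|\sum_a\mathrm{sgn}(v_a)w^i_a\Big|>3d/4.$$
In that case the sign vector of $v$ differs from $w^i$ or from $-w^i$ in fewer than $d/8$ places. By (1), $f$ is aligned with at most one index. The following estimate is proved in Appendix B.

**Lemma 5.1** *If $f$ is not aligned with $i$, it separates a pair from $\mu_i$ with probability at most $K_1/(q\sqrt d)$, where $K_1$ is an absolute constant.*

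Let $t(f)$ be the $(d/32)$-th largest of the numbers $|v_a|$. Call a coordinate $l$ of $u$ *heavy for $f$* if $|v'_l|\ge t(f)$.

**Lemma 5.2** *If $f$ separates a pair from $\mu_i$ with probability at least $1/8$, then $t(f)>0$, and at most $(32K/q)^2$ coordinates are heavy for $f$.*

**Proof** Put $t=t(f)$. In the unconditioned experiment, $f$ separates the pair with probability at least $1/16$. Fewer than $d/32$ indices have $|v_a|>t$. So with probability at least $1/32$, the pair is separated and $|v_a|\le t$.

On this event $v_a\ne0$, which shows $t>0$. Moreover, the affine form of $f$ has modulus at most $t$ at the first point. If $v'\ne0$, we apply Lemma 4.1 to $u$ and obtain $1/32\le K/(q\sqrt{D(v',t)})$. Each heavy coordinate contributes 1 to $D(v',t)$. •

Since $k\le cq\sqrt n$ and $d\ge n/5$, we can fix $c$ so small that
$$\frac{kK_1}{q\sqrt d}\le\frac18,\qquad k\Big(\frac{32K}q\Big)^2\le\sqrt n,\qquad\frac{17kK}{q\sqrt d}\le\frac12.\tag{2}$$

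We apply Lemma 4.2 once for each block and once for each group. With probability $1-o(1)$, both of the following hold.

- **(S1)** Any $k$ threshold functions that together separate all pairs of block $i$ together separate a pair from $\mu_i$ with probability at least $1/2$.
- **(S2)** For each group, if $k-2$ threshold functions are all constant on the copy of $H_G$ at a uniform location with probability at least $1/2$, then this happens at some $y^j$.

Now let $f_1,\dots,f_k$ separate all oppositely labeled points of $S$. By (S1), Lemma 5.1 and (2), the functions aligned with $i$ have separation probabilities under $\mu_i$ that sum to at least $3/8$. Thus each of the $k-2$ indices has an aligned function. As there are only $k$ functions, no index has more than three.

Consequently, for each $i$, some function aligned with $i$ has separation probability at least $1/8$. These functions are distinct, and we number them $f_3,\dots,f_k$. By Lemma 5.2 and (2), they have at most $\sqrt n$ heavy coordinates altogether. So some group $r$ contains no heavy coordinate.

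Let $f$ be one of $f_3,\dots,f_k$, and put $t=t(f)$. Every point $p$ of $H_G$ satisfies $|v'\cdot\iota_r(p)|\le3t$. Hence $f$ is constant on the copy in group $r$ at location $y$ unless $|v\cdot y+\theta|\le3t$. Since $D(v,3t)\ge d/288$, this exception has probability at most $17K/(q\sqrt d)$ for uniform $y$.

By (2) and (S2), $S$ contains a copy of $H_G$ on which $f_3,\dots,f_k$ are all constant. Then $f_1,f_2$ show that $\kappa(H_G)\le2$, and $G$ is 2-colorable by Lemma 4.3. •

## 6 The unrestricted output unit

Section 5 relies on configurations that are missed by almost all hyperplanes. Its union bound stops at the order $q\sqrt n$. To go further, we let many hyperplanes cross a configuration and bound the information that they give about its points.

Random clusters are also used for the lower bound in [14]. The link to graph coloring is suggested by the fact that covering the edges of a graph by cuts takes $\lceil\log\chi\rceil$ cuts [7].

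Let $q$ be odd, and index $hN$ coordinates by $[h]\times[N]$. For $x\in Q_q^{hN}$, put $\sigma_l=1$ if $x_l$ is even and $\sigma_l=-1$ otherwise. For $A=(a_1,\dots,a_h)\in[N]^h$, define
$$x^A=x+\sum_{s=1}^h\sigma_{s,a_s}e^{s,a_s}.$$
For each $A$, the map $x\mapsto x^A$ is a permutation of the grid. The $N^h$ points $x^A$ form the *cluster* of $x$. For a threshold function $f$, let $\mathsf H_f(x)$ be the entropy of $f(x^A)$ when $A$ is uniform.

**Lemma 6.1** *There is an absolute constant $K_2$ with the following property. If $q$ is odd and $2hNe^{-N/2}\le1/(q\sqrt N)$, then every threshold function $f$ satisfies*
$$\mathbb E_x\,\mathsf H_f(x)\le\frac{K_2}{q\sqrt N}$$
*for uniform $x\in Q_q^{hN}$.*

The constant does not depend on $h$. This will let us reach every constant multiple of the threshold.

**Proof** Let $f=\mathrm{sgn}(v\cdot x+\theta)$. Call $x$ *balanced* if, for all $t>0$,
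$$\Big(\sum_{|v_l|<t}\sigma_lv_l\Big)^2\le N\sum_{|v_l|<t}v_l^2.$$
The $\sigma_l$ are independent uniform signs, and at most $hN$ nonempty index sets occur in these sums. By Hoeffding's inequality, $x$ is unbalanced with probability at most $2hNe^{-N/2}$.

Fix a balanced $x$ and $t>0$. For uniform $A$, the quantity $\Delta=v\cdot(x^A-x)$ is a sum of $h$ independent terms. Let $\Delta'$ be the same sum with all terms of modulus at least $t$ replaced by zero. Then
$$\Pr_A[\Delta\ne\Delta']\le\frac{|\{l:|v_l|\ge t\}|}{N}.$$
Splitting the second moment of $\Delta'$ into variance and squared mean gives
$$\mathbb E_A\,\Delta'^2\le\frac1N\sum_{|v_l|<t}v_l^2+\frac1{N^2}\Big(\sum_{|v_l|<t}\sigma_lv_l\Big)^2\le\frac2N\sum_{|v_l|<t}v_l^2.$$
By Markov's inequality,
$$\Pr_A[\,|\Delta|\ge t\,]\le2D(v,t)/N.\tag{3}$$

Put $p(x)=\Pr_A[f(x^A)\ne f(x)]$. We claim that for $0<\gamma\le1$,
$$\Pr_x[\,x\text{ is balanced and }p(x)>\gamma\,]\le\frac{\sqrt2K}{q\sqrt{\gamma N}}.\tag{4}$$
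If $v$ has at most $\gamma N$ nonzero entries, then $p(x)\le\gamma$ for all $x$. Otherwise, by continuity, there is a $t>0$ with $D(v,t)=\gamma N/2$. A change of $f$ requires $|\Delta|\ge|v\cdot x+\theta|$. So by (3), a balanced $x$ with $p(x)>\gamma$ has $|v\cdot x+\theta|<t$. Lemma 4.1 now gives (4).

The number $\mathsf H_f(x)$ is the binary entropy of $p(x)$, which is at most an absolute constant times $p(x)^{3/4}$. By (4), the contribution of balanced points to $\mathbb E\,p(x)^{3/4}$ is at most
$$\int_0^1\frac34\gamma^{-1/4}\frac{\sqrt2K}{q\sqrt{\gamma N}}\,d\gamma=\frac{3\sqrt2K}{q\sqrt N}.$$
Unbalanced points contribute at most $1/(q\sqrt N)$. •

**Proof of Theorem 3.1(a)** Membership in NP follows from Lemma 2.1. Let $k\le Cq\sqrt n\log n$ for large $n$, where $C\ge1$.

*Parameters.* Fix an integer $h$ with $\sqrt h\ge96K_2C$. For a graph on $N_0$ vertices we will use
$$n=hN_0^2,\qquad\lambda=\lceil\log N_0\rceil,\qquad M=2n^{2h}(\Lambda+n).$$
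Since $k$ and $q$ are polynomially bounded, there is an integer constant $B\ge1$ with $M\le2^{B\lambda}$ for large $N_0$. Having fixed $h$ and $B$, choose $0<\varepsilon\le1/3$ with $65h\sqrt{\varepsilon B}\le1/2$.

Given a 3-SAT instance, compute a hypergraph $G$ as in Theorem 2.3 and a graph $\Gamma_0$ as in Theorem 2.4. We may assume that the number $N_0$ of vertices of $\Gamma_0$ is large, and at least 30 times that of $G$. To arrange this, pass to the least sufficient power of $\Gamma_0$, in which tuples are adjacent if they are adjacent in some coordinate. This raises $N_0$ and $\alpha$ to the same power, and $\chi$ to at most that power. We may also assume that $\Gamma_0$ has an edge.

If $k(n)\le c\sqrt n$, we apply the reduction of Section 5 to $G$, in dimension $n$ and with Boolean inputs. So assume $k(n)>c\sqrt n$.

For $1\le r\le N_0$ and odd $\bar q\le q$, put $W=\bar q\sqrt{rN_0}\,\lambda$. Start with $r=\bar q=1$, where $W\le k$. Increase $r$ one step at a time to $N_0$, and then increase $\bar q$ through the odd numbers up to $q$. Each step multiplies $W$ by at most 3. At the end $k\le6C\sqrt h\,W$, because $\bar q\ge q/2$ and $\log n\le3\lambda$. Thus the last pair $(r,\bar q)$ with $W\le k$ satisfies
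$$W\le k\le6C\sqrt h\,W.\tag{5}$$

Fix this pair. Let $\Gamma$ consist of $r$ disjoint copies of $\Gamma_0$, and let $N=rN_0$. In the positive case, $\chi(\Gamma)\le2^{\varepsilon\lambda}$. In the negative case, $\alpha(\Gamma)\le rN_0^{1/3}\le N^{2/3}$.

*The sample.* Call $A,A'\in[N]^h$ *adjacent* if $\{a_s,a'_s\}$ is an edge of $\Gamma$ for some $s$. Choose $x\in Q_{\bar q}^{hN}$ uniformly and, independently, a uniform adjacent pair $(A,A')$. Include $x^A$ with label $1$ and $x^{A'}$ with label $-1$. The sample $S$ consists of $M$ independent pairs of this kind, padded with zeros to dimension $n$.

*Soundness.* Suppose that $\alpha(\Gamma)\le N^{2/3}$, and fix threshold functions $f_1,\dots,f_k$. Lemma 6.1 applies for large $N_0$. Consider the entropy of the vector $(f_j(x^A))_{j\le k}$ for uniform $A$. By subadditivity and (5), its expectation over $x$ is at most
$$\frac{K_2k}{\bar q\sqrt N}\le6K_2C\sqrt h\,\lambda\le12K_2C\sqrt h\log N\le\frac h8\log N.$$

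For at least half of all $x$, this entropy is therefore at most $\frac h4\log N$. For such an $x$, some value of the vector is taken on at least $N^{3h/4}>\alpha(\Gamma)^h$ tuples. In some coordinate, these tuples take more than $\alpha(\Gamma)$ values. So two of them are adjacent.

It follows that, with probability at least $1/(2n^{2h})$, a random pair is separated by none of $f_1,\dots,f_k$. By Lemma 4.2, $\kappa(S)>k$ with probability at least $1-2^{-n}$.

*Completeness.* Suppose that $\Gamma$ has a proper coloring with at most $2^{\varepsilon\lambda}$ colors. Put $T=\lceil12\varepsilon\lambda\rceil$, so that $T\le13\varepsilon\lambda$ for large $N_0$. Assign words in $\{0,1\}^T$ to the colors so that any two words differ in at least $T/4$ places. Such an assignment exists, since a random one fails with probability at most $2^{2\varepsilon\lambda}e^{-T/8}<1$. Let $\eta(a)$ be the word of the color of vertex $a$.

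For $s\in[h]$ and $\tau\in[T]$, define a vector $w^{s,\tau}$ supported on $\{s\}\times[N]$. Its entry at $(s,a)$ is $\eta_\tau(a)$ times a uniform sign, and all signs are independent. Put $R=\sqrt{B/\varepsilon}\ge1$. For each of these vectors $w$, take all hyperplanes
$$w\cdot x=\zeta,\qquad\zeta\in\mathbb Z+\tfrac12,\qquad\big|\zeta-\tfrac{\bar q}2\,w\cdot\bar1\big|\le R\bar q\sqrt N+1.$$
Their total number is at most
$$hT\cdot5R\bar q\sqrt N\le65h\sqrt{\varepsilon B}\,W\le W/2.$$

Consider a pair $x^A,x^{A'}$ of $S$, and an index $s$ for which $\{a_s,a'_s\}$ is an edge. For at least $T/4$ values of $\tau$ we have $\eta_\tau(a_s)\ne\eta_\tau(a'_s)$. For each of them, $w^{s,\tau}\cdot x^A$ and $w^{s,\tau}\cdot x^{A'}$ are consecutive integers. One of our hyperplanes then separates the pair, unless
$$\big|w^{s,\tau}\cdot(x^A-\tfrac{\bar q}2\bar1)\big|>R\bar q\sqrt N.$$

By Hoeffding's inequality, this exception has probability at most $2e^{-2R^2}\le e^{-R^2}$ over the signs. The exceptions are independent for different $\tau$. So the pair remains unseparated with probability at most
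$$e^{-R^2T/4}\le e^{-3B\lambda}<1/M.$$
Hence some choice of signs separates all $M$ pairs.

It remains to separate points from different pairs. Two such points are independent and uniform in the grid. Take the hyperplanes $x_l=\bar q/2$ for the first $3B\lambda$ coordinates. They separate all oppositely labeled points from different pairs, except with probability at most $M^22^{-3B\lambda}=o(1)$. For large $N_0$ we have $3B\lambda\le W/2$. Thus $\kappa(S)\le W\le k$ with probability $1-o(1)$. •

For part (b) we use the random hyperplane argument of [12, 14], adapted to the grid.

**Lemma 6.2** *A sample $S$ of $m\ge2$ examples in $Q_q^n$ that is not contradictory has $\kappa(S)\le22q\sqrt n\log m$.*

**Proof** Translate the center of the grid to the origin, so that all points have norm at most $q\sqrt n/2$. Choose $w\in\{-1,1\}^n$ uniformly, and choose $\zeta$ uniformly from $J=[-2q\sqrt n,2q\sqrt n]$.

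For distinct points $x,x'$, the integer $w\cdot(x-x')$ is nonzero with probability at least $1/2$. By Chebyshev's inequality, each of $w\cdot x$ and $w\cdot x'$ lies outside $J$ with probability at most $1/16$. Hence $\mathrm{sgn}(w\cdot x-\zeta)$ separates the two points with probability at least
$$\frac38\cdot\frac1{4q\sqrt n}\ge\frac1{11q\sqrt n}.$$
By the union bound, $\lceil22q\sqrt n\ln m\rceil$ independent choices separate all distinct points with positive probability. This number is at most $22q\sqrt n\log m$. •

**Proof of Theorem 3.1(b)** Reject a contradictory sample. Otherwise, accept if $22q\sqrt n\lceil\log m\rceil\le k$, which is correct by Lemma 6.2. In the remaining case, try all tuples of representations from Lemma 2.1. This takes time $2^\Lambda L^{O(1)}$, and $\Lambda$ is polynomial in $n$.

The search is carried out only if
$$\log m>\frac{k}{22q\sqrt n}-1=\omega(\log n).$$
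For every $\gamma>0$, such an instance has either $n\le L^\gamma$ or $n$ below a constant depending on $\gamma$. So the running time is $2^{L^{o(1)}}$. If $k\ge qn^{1/2+\delta}$, the same inequality gives $n=O((\log L)^{1/\delta})$, and the time is $2^{(\log L)^{O(1)}}$.

A randomized reduction from 3-SAT, repeated a constant number of times and followed by this algorithm, would contradict (H). •

## A Appendix to Section 4

**Proof of Lemma 4.1** By scaling, assume $t=1$, and discard the zero entries of $v$. Put $\beta_l=\min(|v_l|,1)$ and $D=\sum_l\beta_l^2$.

Suppose first that $\beta_l^2>D/2$ for some $l$. Given the other coordinates, at most $2/|v_l|+1\le3/\beta_l$ values of $x_l$ satisfy $|v\cdot x+\theta|\le1$. So the probability is at most $3\sqrt2/(q\sqrt D)$.

Otherwise, all the numbers $p_l=D/\beta_l^2$ are at least 2, and $\sum_l1/p_l=1$. Esseen's inequality [2] states that, for every real random variable $X$ and an absolute constant $K'$,
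$$\Pr[\,|X+\theta|\le1\,]\le K'\int_{-1}^1|\mathbb E\,e^{isX}|\,ds.$$
For $X=v\cdot x$ the integrand is $\prod_l\psi(v_ls)$, where
$$\psi(s)=\left|\frac{\sin((q+1)s/2)}{(q+1)\sin(s/2)}\right|.$$

Let $\xi,\xi'$ be independent and uniform in $\{0,\dots,q\}$. Then $\mathbb E(\xi-\xi')^2=q(q+2)/6$. Since $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$, we have for $|s|\le\pi/q$
$$\psi(s)^2=\mathbb E\cos(s(\xi-\xi'))\le\exp\big(-q^2s^2/(3\pi^2)\big).$$
For $\pi/q\le|s|\le\pi$ we have $\psi(s)\le\pi/(q|s|)$. Integrating the two bounds gives, for $p\ge2$ and an absolute constant $K''$,
$$\int_{-\pi}^{\pi}\psi(s)^p\,ds\le\frac{K''}{q\sqrt p}.$$

The function $\psi$ has period $2\pi$, and $\lceil|v_l|/\pi\rceil/|v_l|\le1/\beta_l$. Therefore
$$\int_{-1}^1\psi(v_ls)^{p_l}\,ds\le\frac{K''}{\beta_l\,q\sqrt{p_l}}=\frac{K''}{q\sqrt D}.$$
Hölder's inequality with exponents $p_l$ gives the same bound for $\int_{-1}^1\prod_l\psi(v_ls)\,ds$. •

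## B Appendix to Section 5

**Proof of Lemma 5.1** It suffices to treat the unconditioned experiment, at the cost of a factor 2. Condition on the index $a$. If $v_a=0$, the pair is not separated. Otherwise put
$$t=|v_a|,\qquad J=\{b:|v_b|\ge t/2\},\qquad g=|J|,\qquad\xi_b=w^i_bv_b.$$
Call an edge $\{b,b'\}$ of $\pi$ *useful* if $|\xi_b-\xi_{b'}|\ge t/2$, and let $X$ be the number of useful edges.

Fix $\pi$, and choose one endpoint $b$ of each edge. Up to an additive constant,
$$v\cdot y=\sum_{\{b,b'\}\in\pi}(\xi_b-\xi_{b'})\,w^i_b(y_b-q/2).$$
The variables $w^i_b(y_b-q/2)$ in this sum are independent and uniform on a translate of $\{0,\dots,q\}$. Separation requires the affine form of $f$ to have modulus at most $t$ at the first point. Each useful edge contributes at least $1/4$ to the quantity $D$ at scale $t$. By Lemma 4.1,
$$\Pr[\text{separation}\mid a,\pi]\le\frac{2K}{q\sqrt X}\qquad\text{if }X\ge1.\tag{6}$$

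We next estimate $X$. Give index $b$ the *type* $\mathrm{sgn}(v_b)w^i_b$, so that $\xi_b$ is $|v_b|$ times its type. Since $f$ is not aligned with $i$, each type occurs at least $d/8$ times. An edge that joins an element of $J$ to an index of the other type is useful.

Expose $\lceil g/32\rceil$ edges of $\pi$, each time revealing the partner of an unmatched element of $J$. Before each step, fewer than $g/16\le d/16$ indices have been matched. So an unmatched element of $J$ exists, and its partner has the other type with conditional probability at least $1/16$. Thus $X$ dominates a binomial variable of mean at least $g/512$. By Chernoff's bound,
$$\Pr[X\le g/1024]\le e^{-g/4096}.\tag{7}$$

If $X=0$, the partner of $a$ lies in $J$. This has probability $(g-1)/(d-1)\le g/d$. Taking the geometric mean of this bound and (7), we obtain
$$\Pr[X=0]\le\sqrt{g/d}\;e^{-g/8192}.$$
Together with (6) and (7), this gives
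$$\Pr[\text{separation}\mid a]\le\sqrt{\frac gd}\,e^{-g/8192}+\frac{2K}q\Big(e^{-g/4096}+\frac{32}{\sqrt g}\Big)=O\Big(\frac1{g^2\sqrt d}+\frac1{q\sqrt g}\Big).$$

If $|v_a|$ is the $j$-th largest modulus among the entries of $v$, then $g\ge j$. Averaging over $a$ therefore gives the bound
$$O\Big(\frac1d\sum_{j=1}^d\Big(\frac1{j^2\sqrt d}+\frac1{q\sqrt j}\Big)\Big)=O\Big(\frac1{d\sqrt d}+\frac1{q\sqrt d}\Big).$$
All implied constants are absolute. Since $q\le n\le5d$, the bound is $O(1/(q\sqrt d))$. •
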